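# Exact Data-Driven Guarantees for the Solutions of Moment-Based Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint is often enforced by inserting the sample mean and covariance into the second-order cone constraint that would be safe if the true moments were known. This is fast, but the decision is then optimized against the same data that supply the moments. Existing guarantees for this procedure need a bounded support, fix the decision in advance, or pay for every feasible decision at once. This work analyzes the optimal decision itself. For any convex program in $n$ variables with a sample-moment constraint of nominal level $\epsilon$, we prove that the solution obtained from $N$ exchangeable samples is violated by the next sample with probability at most $(\epsilon N+4n-3)/(N+1)$. No support or moment assumption is needed, and the term $4n-3$ cannot be lowered. When $n/N$ tends to a constant, we determine the limiting worst-case violation probability and give the smallest safe multiplier of the standard deviation in closed form. A correction of order $n/N$ is unavoidable for every data-driven method, even with independent samples.

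## 1 Introduction

A chance constraint requires an uncertain inequality to hold with probability at least $1-\alpha$. In control, finance, and power systems, the distribution is usually known only through samples, and the problem is solved again whenever new samples arrive. Moment-based methods suit this setting because they store only a mean and a covariance, and their optimization problem does not grow with the data.

Comden, Zamzam, and Bernstein [1] sought a moment-based method with two further properties. The total probability of violation, over both the data and the next realization, should be at most $\alpha$, so that no confidence parameter has to be chosen. The constraint should also converge to the one used when the moments are known. We obtain both properties for the decision that is actually implemented, without knowledge of the support, and we determine their cost.

### 1.1 Data-Driven Chance-Constrained Optimization

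The usual approach surrounds the sample moments with a confidence region [1, 3, 4], and it remains in use [5]. It needs a bound on the support or the tails. Moreover, the region in [1] is built for a decision that is fixed before sampling, and Remark 2 shows that its guarantee can fail for an optimized decision.

A second approach applies Chebyshev's inequality directly with estimated moments. Saw, Yang, and Mo [6] did this for a scalar, which covers one fixed decision. The multivariate inequality of Stellato, Van Parys, and Goulart [7] covers all decisions, but its multiplier stays about $\sqrt n$ times too large however many samples are available.

A third approach notes that the sample-moment constraint bounds the empirical frequency of violation, and then applies relative deviation inequalities for half-spaces [8]. This converges to the right limit with an error of order $\sqrt{\epsilon n/N}$, up to a logarithm. Uniform deviation bounds for half-spaces cannot avoid the square root [9].

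The scenario approach obtains the faster order $n/N$ by analyzing only the optimizer [10, 11]. Its proofs rely on most samples being removable without changing the decision, which excludes methods driven by aggregate statistics, as noted in [12]. In a moment-based method, every sample moves the decision.

We control these movements with leverage scores, as in leave-one-out analyses of least squares [13, 14]. Related arguments appear for exp-concave losses [15] and support vector machines [16]. Those works place the empirical loss in the objective. Here it is constrained, so each leave-one-out problem has its own optimal cost and Lagrange multiplier. Our main step is to build one reference point that can be compared with all of these problems.

### 1.2 Sample Size Advantage of Analyzing the Optimizer

Table 1 compares the support-free bounds. Consider a guarantee at level $\alpha$ from the nominal level $(1-\eta)\alpha$. Uniform deviation bounds require on the order of $n/(\alpha\eta^2)$ samples, up to a logarithm, whereas our bound requires $4n/(\alpha\eta)$.

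**Table 1.** Violation bounds for the sample-moment constraint of nominal level $\epsilon$.

| Analysis | Decisions covered | Bound |
|---|---|---|
| Scalar Chebyshev [6] | One, fixed in advance | $\epsilon+O(1/N)$ |
| Multivariate Chebyshev [7] | All feasible | About $n\epsilon/(1-\epsilon)+n/N$ |
| Uniform deviations [8] | All feasible | $\epsilon+\tilde O(\sqrt{\epsilon n/N}+n/N)$ |
| Theorem 2 | Optimizer of a convex program | $(\epsilon N+4n-3)/(N+1)$ |

### 1.3 Contributions

1. We prove a finite-sample guarantee for the optimizer under exchangeability alone. It yields an explicit multiplier and a guarantee for sequential decisions.
2. We extend the guarantee to joint constraints and, through regularization, to $n>N$.
3. We show that the guarantee is sharp in fixed dimension, and we find the exact limiting worst case when $n$ is proportional to $N$.
4. For independent samples, we show that no method can improve the order $n/N$ of the loss in risk level.

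## 2 Distributionally Robust Chance Constraints

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let $c:\mathcal X\to\mathbb R$ be convex and lower semicontinuous. We wish to minimize $c$ over $\mathcal X$ subject to
$$\Pr(\mathbf a^\intercal\mathbf x\le0)\ge1-\alpha, \tag{1}$$
where $\mathbf a\in\mathbb R^n$ is random and $\alpha\in(0,1)$.

**Lemma 1** ([2], Theorem 1; [3], Theorem 3.1). *Constraint (1) holds for every distribution with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$ if and only if*
$$\boldsymbol\mu^\intercal\mathbf x+\sqrt{\tfrac{1-\alpha}{\alpha}}\sqrt{\mathbf x^\intercal\boldsymbol\Sigma\mathbf x}\le0. \tag{2}$$

Let $\hat{\boldsymbol\mu}_N$ and $\hat{\boldsymbol\Sigma}_N$ be the mean and covariance of the samples $\mathbf a_1,\dots,\mathbf a_N$, both normalized by $1/N$. For a nominal level $\epsilon\in(0,1)$, the data-driven program is
$$\min_{\mathbf x\in\mathcal X}\ c(\mathbf x)\quad\text{s.t.}\quad\hat{\boldsymbol\mu}_N^\intercal\mathbf x+\kappa\sqrt{\mathbf x^\intercal\hat{\boldsymbol\Sigma}_N\mathbf x}\le0,\qquad\kappa:=\sqrt{\tfrac{1-\epsilon}{\epsilon}}. \tag{3}$$

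Its *solution* $\hat{\mathbf x}_N$ is the optimal point of least Euclidean norm. If there is no optimal point, no decision is issued and no violation is counted. Probabilities are taken jointly over the data and the next sample, and the events involved are assumed measurable.

**Remark 1.** A constraint $\mathbf a^\intercal\mathbf x\le b(\mathbf x)$ with $b$ concave fits this form after adding one variable with a constant coefficient. The pair $(\mathcal X,c)$ must not depend on the samples used in the constraint, although it may be estimated from independent data.

**Remark 2.** A guarantee for each fixed decision does not transfer to the optimizer. Maximize $\sum_kx_k$ over $[0,1]^d$ under the uncertain constraint $x_U-\frac12\le0$, where $U$ is uniform on $\{1,\dots,d\}$. At the indicator of the unobserved coordinates, the constraint value has sample mean $-\frac12$, sample variance zero, and support radius at most $\frac12$. This point satisfies the surrogate constraint of [1] once $N$ exceeds a threshold independent of $d$. The optimizer then has $\sum_kx_k\ge d-N$, so its violation probability is at least $1-2N/d$.

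## 3 Data-Driven Guarantees

### 3.1 General Guarantees

Random vectors are *exchangeable* if their joint law is invariant under permutations. This includes independent and identically distributed (i.i.d.) samples, samples that are i.i.d. given an unobserved regime, and samples drawn without replacement.

**Theorem 2.** *If $\mathbf a_1,\dots,\mathbf a_{N+1}$ are exchangeable, then the solution of (3) satisfies*
$$\Pr\left(\mathbf a_{N+1}^\intercal\hat{\mathbf x}_N>0\right)\le\frac{\lfloor\epsilon N\rfloor+4n-3}{N+1}. \tag{4}$$

For $n=1$, this is a one-sided Saw–Yang–Mo inequality. The theorem follows from a deterministic lemma. Given $N+1$ points, call $i$ a *violator* if program (3), built from all points except $\mathbf a_i$, has a solution $\mathbf x_i$ with $\mathbf a_i^\intercal\mathbf x_i>0$.

**Lemma 3.** *Any $N+1$ points in $\mathbb R^n$ have at most $\epsilon N+4n-3$ violators.*

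By exchangeability, every index is a violator with the same probability, which gives (4).

The proof of the lemma writes the constraint as a least-squares budget of $\epsilon N$ and sorts the violators by cost. It then constructs a reference vector $f$ of squared norm at most $\epsilon N+1$. Cheaper solutions are controlled by the optimality of the reference, and more expensive ones by their own optimality. In both cases, violator $i$ has leverage at least $(1-f[i])/2$, while the leverages sum to at most $n$. See Appendix A for the full proof.

Solving for the nominal level gives a method with no tuning parameter.

**Corollary 4.** *Let $\alpha(N+1)>4n-3$. Use in (3) the level $\epsilon_N:=(\alpha(N+1)-4n+3)/N$, or equivalently the multiplier*
$$\kappa_N:=\sqrt{\frac{(1-\alpha)(N+1)+4(n-1)}{\alpha(N+1)-4n+3}}. \tag{5}$$
*For exchangeable samples, the violation probability is then at most $\alpha$.*

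For fixed $n$, we have $\kappa_N=\sqrt{(1-\alpha)/\alpha}+O(1/N)$. For i.i.d. samples with finite second moments, the left-hand side of the constraint in (3) therefore converges almost surely to that of (2).

Lemma 3 also controls the realized number of violations over time, through the backward conditioning used in online conformal prediction [17].

**Corollary 5.** *Let $\mathbf a_1,\dots,\mathbf a_T$ be exchangeable. At each time $t\ge2$ with $\alpha t>4n-3$, apply Corollary 4 to the first $t-1$ samples and a deterministic pair $(\mathcal X_t,c_t)$. The total number of violations is stochastically dominated by a $\mathrm{Binomial}(T,\alpha)$ variable.*

*Proof.* Let $Z_t$ indicate a violation at time $t$. Condition on the unordered collection $\{\mathbf a_1,\dots,\mathbf a_t\}$ and on $\mathbf a_{t+1},\dots,\mathbf a_T$. This determines $Z_{t+1},\dots,Z_T$ and leaves $\mathbf a_t$ uniform on the collection. Lemma 3 gives $\Pr(Z_t=1\mid Z_{t+1},\dots,Z_T)\le\alpha$, and the claim follows by backward induction. ∎

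**Remark 3.** Convexity is essential. Let $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_n\}$ and $k=\lceil\epsilon N\rceil$, with $nk\le N+1$. For a small $\eta>0$, take $k$ copies of each point $(1+\eta)\mathbf e_b-\mathbf 1$, and let the remaining points equal $-\mathbf 1$. When a copy of the $b$th point is left out, only $\mathbf e_b$ is feasible, and that copy violates it. Thus there are $nk\ge n\epsilon N$ violators.

### 3.2 Relaxing the Single-Constraint and Dimension Requirements

Consider a joint constraint $\mathbf A\mathbf x\le\mathbf 0$ with a random matrix $\mathbf A\in\mathbb R^{J\times n}$. For $\lambda\ge0$, replace the constraint in (3) by
$$\frac1N\sum_{j=1}^N\mathbf 1^\intercal\mathbf A_j\mathbf x+\sqrt{J-\epsilon}\,\Big(\frac1N\sum_{j=1}^N\|\mathbf A_j\mathbf x\|^2+\lambda\|\mathbf x\|^2\Big)^{1/2}\le0. \tag{6}$$
This is one second-order cone constraint involving only the first two sample moments. It is equivalent to the constraint in (3) when $J=1$ and $\lambda=0$. For $J>1$, nonnegative slack variables can be included in $\mathbf x$ so that rows with a large margin are not penalized for that margin.

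**Proposition 6.** *If $\mathbf A_1,\dots,\mathbf A_{N+1}$ are exchangeable, then the solution under (6) satisfies*
$$\Pr(\mathbf A_{N+1}\hat{\mathbf x}_N\not\le\mathbf 0)\le\frac{\epsilon N+1}{N+1}+4\min\left\{\frac n{N+1},\ \frac{\mathbb E\|\mathbf A_1\|_F^2}{\lambda N}\right\},$$
*where the second entry of the minimum is omitted if $\lambda=0$.*

See Appendix B for the proof.

## 4 Exactness of the Guarantees

Let $p_{N,n}(\epsilon)$ be the largest violation probability of (3) over all pairs $(\mathcal X,c)$ and all exchangeable laws. A uniformly random ordering of fixed points is exchangeable. Hence $(N+1)p_{N,n}(\epsilon)$ is the largest possible number of violators.

### 4.1 Fixed Dimension

**Theorem 7.** *Fix $n\ge2$ and $\epsilon,\rho\in(0,1)$. For all sufficiently large $N$,*
$$p_{N,n}(\epsilon)\ge\frac{\lfloor\epsilon N-\rho\rfloor+4n-3}{N+1},$$
*even for linear costs on the simplex. In particular, (4) is attained with equality whenever $N$ is large and the fractional part of $\epsilon N$ is at least $\rho$.*

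See Appendix C for the proof. The construction uses groups of samples with geometrically decreasing sizes, so it needs $N$ exponential in $n$. A different answer holds when the dimension is comparable to the sample size.

### 4.2 Dimension Proportional to the Sample Size

Define
$$F_\epsilon(p):=(1-\epsilon)p-\sqrt{\epsilon(1-\epsilon)p(1-p)}.$$
If $\epsilon=\sin^2\theta$ and $p=\sin^2\varphi$ with $\theta,\varphi\in[0,\pi/2]$, then $F_\epsilon(p)=\sin\varphi\cos\theta\sin(\varphi-\theta)$. Thus $F_\epsilon$ is nonpositive on $[0,\epsilon]$ and strictly increasing on $[\epsilon,1]$.

**Theorem 8.** *Let $\epsilon':=(\epsilon N+1)/(N+1)$. For all $N$ and $n$,*
$$F_{\epsilon'}\big(p_{N,n}(\epsilon)\big)\le\frac n{N+1}+\frac{3n^{1/4}}{\sqrt{N+1}}. \tag{7}$$
*If $N\to\infty$ and $n/N\to\gamma\in(0,1)$, then*
$$p_{N,n}(\epsilon)\to p^*:=\max\{p\in[\epsilon,1]:F_\epsilon(p)\le\gamma\}.$$

See Appendix D for the proof. For small $\gamma$, we have $p^*=\epsilon+2\gamma+O(\gamma^2)$. Inverting the formula gives the critical multiplier.

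**Corollary 9.** *Let $N\to\infty$ and $n/N\to\gamma\in(0,\alpha)$, and define*
$$\kappa^*:=\frac{\sqrt{\alpha(1-\alpha)}+\sqrt{\alpha-(\alpha-2\gamma)^2}}{2(\alpha-\gamma)}.$$
*The limiting worst-case violation probability of (3) is below $\alpha$ if $\kappa>\kappa^*$, and above $\alpha$ if $\kappa<\kappa^*$. For $\gamma\in[\alpha,1)$, it is above $\alpha$ for every fixed $\kappa$.*

*Proof.* Write $\alpha=\sin^2\varphi$ and $\kappa=\cot\theta$. Then $F_\epsilon(\alpha)=\frac12\sin\varphi\,[\sin\varphi-\sin(2\theta-\varphi)]$. This decreases from $\alpha$ to $0$ as $\theta$ goes from $0$ to $\varphi$, and it is nonpositive afterward. It equals $\gamma$ when $\sin(2\theta-\varphi)=(\alpha-2\gamma)/\sqrt\alpha$. Substituting into
$$\cot\theta=\frac{\cos\varphi+\cos(2\theta-\varphi)}{\sin\varphi+\sin(2\theta-\varphi)}$$
gives $\kappa^*$, and Theorem 8 gives the claims. ∎

### 4.3 Independent Samples and Arbitrary Methods

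The preceding lower bounds use dependent samples and concern only program (3). We next compare arbitrary methods, under i.i.d. sampling, with a decision maker who knows the moments.

Call $\mathbf x^*\in\mathcal X$ an *$(\alpha',K)$-benchmark* if it satisfies (2) at level $\alpha'$ with the true moments, and $Y=\mathbf a^\intercal\mathbf x^*$ satisfies $\mathbb E(Y-\mathbb EY)^4\le K(\operatorname{Var}Y)^2$, where $K\ge1$.

**Proposition 10.** *Let the samples be i.i.d.*

*(a) If $\alpha'<\epsilon$, then any given $(\alpha',K)$-benchmark is feasible for (3) with probability at least*
$$1-\frac{4K\alpha'^2}{N(\epsilon-\alpha')^2}.$$
*On this event, the optimal value of (3) is at most the cost of the benchmark.*

*(b) Let $\alpha\le\frac12$, $N\to\infty$, $n/N\to\gamma\in(0,\alpha]$, and $\alpha-\gamma/8<\alpha'\le\alpha$. There are linear programs $(\mathcal X,c)$ for which no method has both of the following properties:*

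- *Its violation probability is at most $\alpha$ for every distribution.*
- *With probability tending to one uniformly over distributions, it returns a point of $\mathcal X$ costing no more than any $(\alpha',2/\alpha)$-benchmark, whenever such a benchmark exists.*

See Appendix E for the proof. In the proportional regime, Corollary 4 therefore matches benchmarks at every level below $\alpha-4\gamma$, while no safe method matches them at a level above $\alpha-\gamma/8$. Fourth moments enter only this cost comparison and are not needed for safety.

## 5 Numerical Evaluation of the Multiplier

Table 2 evaluates (5) for $n=20$ and $\alpha=0.05$, where the known-moment multiplier is $4.36$. For comparison, the bound of [7] without rounding gives the multiplier $\sqrt{n(N+1)/(\alpha N-n)}$ in our normalization. Both methods store the same statistics and solve a problem of the same size.

**Table 2.** Multipliers that guarantee a violation probability of at most $0.05$.

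| $N$ | Corollary 4 | Multivariate Chebyshev [7] |
|---|---|---|
| $2{,}000$ | 9.26 | 22.37 |
| $10{,}000$ | 4.76 | 20.41 |
| $100{,}000$ | 4.39 | 20.04 |

## 6 Conclusion

In a convex program, sample moments can replace the true moments after lowering the risk level by about $4n/N$, with no assumption on supports or tails. We determined the sharp correction for exchangeable data, both in fixed dimension and in proportional dimension. For i.i.d. data, we determined its order but not its best constant. It also remains open whether the violation probability conditional on one data set obeys a high-probability bound whose square-root term is independent of $n$.

## Appendix A. Proof of Lemma 3

Put $M=N+1$, $R=\epsilon N$, and $L=N-R$. Let $v(\mathbf x)=(\mathbf a_j^\intercal\mathbf x)_{j=1}^M$, let $\mathcal V$ be the range of this linear map, and let $\omega\in\mathbb R^M$ be the all-ones vector. Coordinates are written in brackets. A subscript $-i$ on a norm or inner product omits coordinate $i$.

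The leverage $h_i$ is the $i$th diagonal entry of the orthogonal projector onto $\mathcal V$. It satisfies
$$0\le h_i\le1,\qquad\sum_ih_i\le n,\qquad v[i]^2\le h_i\|v\|^2\quad\text{for }v\in\mathcal V. \tag{8}$$

Define the convex, positively homogeneous functions
$$\Psi_i(v)=\langle\omega,v\rangle_{-i}+\sqrt L\,\|v\|_{-i},\qquad\Psi(v)=\langle\omega,v\rangle+\sqrt L\,\|v\|.$$
For a mean $\mu$ and standard deviation $\sigma$, the inequality $\mu+\kappa\sigma\le0$ is equivalent to $\mu+\sqrt{(1-\epsilon)(\mu^2+\sigma^2)}\le0$. Hence the constraint in (3), with point $i$ left out, is $\Psi_i(v(\mathbf x))\le0$. Expanding squares gives
$$\begin{aligned}\|\omega+v\|_{-i}^2&=R+2\Psi_i(v)+(\|v\|_{-i}-\sqrt L)^2,\\ \|\omega+v\|^2&=R+1+2\Psi(v)+(\|v\|-\sqrt L)^2.\end{aligned} \tag{9}$$

### Step 1: Consequences of optimality

Assume there are $m\ge1$ violators. Label them $1,\dots,m$ in increasing lexicographic order of $(c(\mathbf x_i),\|\mathbf x_i\|)$. Put $v_i=v(\mathbf x_i)$, so that $v_i[i]>0$. Let $\mathcal C_i$ and $\mathcal K_i$ be the convex hull and the conic hull of $v_1,\dots,v_i$.

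By convexity, a convex combination of $\mathbf x_1,\dots,\mathbf x_i$ lies in $\mathcal X$ and comes no later than $\mathbf x_i$ in this order. If it is feasible for problem $i$, it must equal $\mathbf x_i$. Therefore
$$\Psi_i(v)>0\quad\text{for all }v\in\mathcal C_i\setminus\{v_i\}. \tag{10}$$
In particular, $0\notin\mathcal C_m$.

Call $i$ *slack* if $\Psi_i(v_i)<0$, and *tight* otherwise. If $i$ is slack, then (10) and continuity force $\mathcal C_i=\{v_i\}$. If $i$ is tight, then $\Psi_i\ge0$ on $\mathcal K_i$, so (9) gives
$$\|g\|_{-i}^2\ge R\quad\text{for all }g\in\omega+\mathcal K_i. \tag{11}$$

Call $i$ *degenerate* if $\|v_i\|_{-i}=0$. Such an index is tight, $v_i$ is a positive multiple of the $i$th unit vector, and $h_i=1$.

For nondegenerate $i$, define $f_i=\omega+\sqrt L\,v_i/\|v_i\|_{-i}$. Then $f_i[i]>1$, and $\|f_i\|_{-i}^2\le R$ by (9). If $i$ is also tight, (11) shows that $f_i$ minimizes $\|\cdot\|_{-i}^2$ on the convex set $\omega+\mathcal K_i$, with value $R$. For every $g$ in that set, it follows that
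$$\langle f_i,g-f_i\rangle_{-i}\ge0,\qquad\|g-f_i\|_{-i}^2\le\|g\|_{-i}^2-R. \tag{12}$$

### Step 2: Two leverage bounds

In both arguments below, write $s=g[i]$ and, for nondegenerate $i$, $t=f_i[i]>1$.

**(I)** *Let $g=\omega+w$ with $w\in\mathcal V$, $\langle g,w\rangle=0$, $\langle g,v_i\rangle\ge0$, and $\|g\|^2=R+\beta$ for some $\beta\ge1$. Then $s\ge0$ and $h_i\ge1-s^2/\beta$.*

This is immediate for degenerate $i$. Otherwise $\langle g,f_i-g\rangle\ge0$, so
$$\|f_i-g\|^2\le\|f_i\|^2-\|g\|^2\le t^2-\beta.$$
By (8), $(t-s)^2\le h_i(t^2-\beta)<t^2$, which gives $s>0$. If $t^2=\beta$, then $s=t$ and the bound on $h_i$ is trivial. If $t^2>\beta$, the bound follows from
$$(t-s)^2=(1-s^2/\beta)(t^2-\beta)+(ts-\beta)^2/\beta.$$

**(II)** *Let $i$ be tight, $g\in\omega+\mathcal K_i$, and $\|g\|^2\le R+1$. Then $h_i\ge(1-s)/2$.*

By (11), $s^2\le1$. The claim is immediate if $i$ is degenerate or $s=1$. Otherwise (12) gives $\|f_i-g\|_{-i}^2\le1-s^2$. Since $t-s>1-s>0$, (8) yields
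$$h_i\ge\frac{(t-s)^2}{(t-s)^2+1-s^2}\ge\frac{(1-s)^2}{(1-s)^2+1-s^2}=\frac{1-s}2.$$

### Step 3: The reference vector

*Case 1: $\Psi>0$ on $\mathcal C_m$.* Let $g=\omega+w$ be the point of least norm in $\omega+\mathcal K_m$. Then $\langle g,w\rangle=0$ and $\langle g,v_i\rangle\ge0$ for all $i\le m$. By (9), $\|g\|^2=R+\beta$ with $\beta\ge1$. Summing (I) over the violators gives
$$m\le n+(R+\beta)/\beta\le R+1+n. \tag{13}$$

*Case 2: $\Psi\le0$ somewhere on $\mathcal C_m$.* Let $r$ be the first index for which this happens on $\mathcal C_r$. Among convex combinations $u$ of $v_1,\dots,v_r$ with $\Psi(u)\le0$, choose one with the least weight on $v_r$. Since $u\ne0$, we can define
$$w=\sqrt L\,u/\|u\|,\qquad f=\omega+w=\nabla\Psi(u).$$
Then $\|w\|^2=L$, $\Psi(w)\le0$, and $\|f\|^2\le R+1$ by (9).

Suppose $i<r$. The weight on $v_r$ is positive by the choice of $r$, and moving from $u$ toward $v_i$ lowers it. Every such move therefore makes $\Psi$ positive. Hence $\Psi(u)=0$ and $\langle f,v_i-u\rangle\ge0$. Because $\langle f,u\rangle=\Psi(u)=0$, bound (I) applies with $\beta=1$. It gives
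$$f[i]\ge\sqrt{1-h_i}\ge1-h_i\qquad(i<r). \tag{14}$$

Now suppose $i\ge r$. If $i$ is slack, then $u=v_i$ and $f[i]>1$. If $i$ is tight, then (II) applies to $f$. Thus every violator satisfies
$$2h_i\ge1-f[i]. \tag{15}$$

### Step 4: Counting

If $n=1$, the vectors $v_i$ are positive multiples of each other because $0\notin\mathcal C_m$. When $m\ge2$, index $1$ is then nondegenerate and $f_1[i]>1$ for all $i\le m$. Hence $m-1\le\|f_1\|_{-1}^2\le R$.

Let $n\ge2$. In Case 1, (13) suffices. If $L<4$, then $m\le M=R+1+L\le R+4n-3$.

It remains to treat Case 2 with $L\ge4$. The leverages of $\mathcal V\cap w^\perp$ are $h_i'=h_i-(1-f[i])^2/L$. They are nonnegative and sum to at most $n-1$. By (15), every violator satisfies
$$4h_i'\ge2(1-f[i])-(1-f[i])^2=1-f[i]^2.$$
Summing gives $m\le\|f\|^2+4(n-1)\le R+4n-3$. ∎

## Appendix B. Proof of Proposition 6

We use Appendix A with blocks in place of coordinates. Set
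$$v(\mathbf x)=(\sqrt{N\lambda}\,\mathbf x,\mathbf A_1\mathbf x,\dots,\mathbf A_M\mathbf x),\qquad\omega=(\mathbf 0,\mathbf 1,\dots,\mathbf 1),$$
with blocks numbered $0,\dots,M$. Replace $L$ by $NJ-R$ in $\Psi_i$, in $f_i$, and in the first line of (9). Replace it by $MJ-R-1$ in $\Psi$, in $w$, and in the second line. Both identities remain valid, and $\Psi_i\le0$ is constraint (6) with sample $i$ left out.

Let $h_i$ be the trace of the $i$th diagonal block of the projector onto $\mathcal V$. Then $\|v[i]\|^2\le h_i\|v\|^2$ on $\mathcal V$. With $\mathbf S=\sum_{j=1}^M\mathbf A_j^\intercal\mathbf A_j$, we have
$$\sum_{i=1}^Mh_i=\operatorname{tr}\big(\mathbf S(\mathbf S+N\lambda\mathbf I)^+\big)\le\min\{n,\operatorname{tr}\mathbf S/(N\lambda)\}.$$

For a violator, $v_i[i]$ has a positive entry. Hence $t:=\|f_i[i]\|>1$ for nondegenerate $i$, while $h_i\ge1$ for degenerate $i$. Statements (10)–(12) and the constructions in Step 3 are unchanged. Put $s=\|g[i]\|$. Since $\|f_i[i]-g[i]\|\ge|t-s|$, the lower bounds on $h_i$ in (I) and (II) have the same proofs. A slack index $i\ge r$ has $\|f[i]\|>1$.

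Case 1 now gives $m\le R+1+\sum_ih_i$. In Case 2, the inequality $1-s^2\le2(1-s)$ shows that every violator satisfies $1\le\|f[i]\|^2+4h_i$. In both cases, $m\le R+1+4\sum_ih_i$. Taking expectations and dividing by $M$ proves the claim. ∎

## Appendix C. Proof of Theorem 7

We use the notation of Appendix A. Put $m=\lfloor R-\rho\rfloor+4n-3$ and $\ell=m-R-1$, so that $2\le\ell\le4(n-1)-\rho$. Fix an integer $k>16n/\rho$. Asymptotic notation refers to $N\to\infty$ with $n,\epsilon,\rho,k$ fixed.

**The data.** Partition the $M$ indices into groups $B_0,\dots,B_n$ of sizes
$$m_0=M-m=L-\ell,\qquad m_b=k^{n+1-b}\ \ (b\ge2),\qquad m_1=m-\sum_{b\ge2}m_b.$$
For parameters $y\in[0,2]$ and $\xi_b\in[-4n,4n]$, define $u_1,\dots,u_n\in\mathbb R^M$ by
$$u_b=\begin{cases}-1&\text{on }B_0,\\ N^{-2}&\text{on }B_b,\\ -y/m_d&\text{on }B_d\text{ for }d>b,\\ -\xi_b/m_1&\text{on }B_1\text{ if }b>1,\\ 0&\text{elsewhere.}\end{cases}$$
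Let $\mathbf a_j=(u_1[j],\dots,u_n[j])$, and let $\mathcal X$ be the probability simplex. We will make $\mathbf e_b$ the unique optimum whenever an index $i\in B_b$ with $b\ge1$ is left out. Since $u_b[i]>0$, this produces $m$ violators.

**Making the constraints tight.** Let $-S$ and $q$ be the sum and the sum of squares of the entries of $u_b$ outside $B_0$. Both are bounded, so
$$\Psi(u_b)=-m_0-S+\sqrt{(m_0+\ell)(m_0+q)}=\frac{\ell+q}2-S+o(1).$$
Here $q\le8/k+o(1)$. Also $\Psi_i(u_b)=\Psi(u_b)+o(1)$ for $i\in B_b$. These estimates are uniform in the parameters.

For $b=1$, we have $S=(n-1)y+o(1)$. For large $N$, the expression is positive at $y=1/(2n)$ and negative at $y=2-\rho/(4n)$. Choose $y$ between these values so that $\Psi_i(u_1)=0$ for $i\in B_1$.

For $b>1$, we have $S=(n-b)y+\xi_b+o(1)$, and the expression changes sign as $\xi_b$ crosses $[-4n,4n]$. Choose $\xi_b$ so that $\Psi_i(u_b)=0$ for $i\in B_b$.

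**Blocking the cheaper directions.** For $i\in B_b$, define $G_{bd}=\langle\nabla\Psi_i(u_b),u_d\rangle$. Then $G_{bb}=0$. We claim that $G_{bd}>0$ for $d<b$.

Put $\tau=\sqrt L/\|u_b\|_{-i}=1+o(1)$. Using $u_d[i]=-y/m_b$, $\Psi(u_d)=o(1)$, and $\sqrt L\le\tau\|u_b\|$, we obtain
$$G_{bd}=\frac y{m_b}-\sqrt L\,\|u_d\|+\tau\langle u_b,u_d\rangle+o(1)\ge\frac y{m_b}-\frac\tau2\|u_b-u_d\|^2-o(1).$$
Moreover,
$$\|u_b-u_d\|^2=y^2\sum_{d<l\le b}\frac1{m_l}+o(1)\le\frac{y^2}{m_b}\Big(1+\frac2k\Big)+o(1).$$
The claim follows for large $N$, because $y\ge1/(2n)$ and
$$\frac y2\Big(1+\frac2k\Big)\le\Big(1-\frac\rho{8n}\Big)\Big(1+\frac2k\Big)<1.$$

**The cost.** Choose numbers $c_b$ and $\nu_b\ge0$ successively for $b=1,\dots,n$. First take $c_b$ larger than $c_d-\nu_dG_{db}$ for all $d<b$. Then take $\nu_b$ so large that $c_d-c_b+\nu_bG_{bd}>0$ for all $d<b$. As a result,
$$c_d-c_b+\nu_bG_{bd}>0\quad\text{for all }d\ne b.$$

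Let $c(\mathbf x)=\sum_dc_dx_d$. If $\mathbf x$ is feasible when $i\in B_b$ is left out, convexity and homogeneity give $\sum_dG_{bd}x_d\le\Psi_i(v(\mathbf x))\le0$. Hence
$$c(\mathbf x)-c_b\ge\sum_d(c_d-c_b+\nu_bG_{bd})x_d,$$
which is positive unless $\mathbf x=\mathbf e_b$. Since $\mathbf e_b$ is feasible, it is the unique optimum. ∎

## Appendix D. Proof of Theorem 8

**Upper bound.** Consider any configuration with $m\ge1$ violators, in the notation of Appendix A. We show that
$$MF_{\epsilon'}(m/M)\le n+3n^{1/4}\sqrt m, \tag{16}$$
which implies (7).

For $p\ge\epsilon$, we have $\sqrt{\epsilon(1-\epsilon)p(1-p)}\ge\epsilon(1-p)$. Therefore, for every level $\epsilon$ and every $p$,
$$F_\epsilon(p)\le\max\{p-\epsilon,0\}. \tag{17}$$
In Case 1, (16) follows from (13) and (17).

In Case 2, let $I$ be the set of tight violators $i\ge r$. Every other violator satisfies $f[i]\ge1-h_i$, by (14) or because $f[i]>1$.

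For $i\in I$, let $g_i$ be the point of least norm in $\omega+\mathcal K_i$. We claim that
$$g_i[i]\ge1-h_i. \tag{18}$$
For degenerate $i$, this follows from $\langle g_i,v_i\rangle\ge0$. Otherwise put $\Delta=f_i-g_i$ and $t=f_i[i]$. Optimality gives $\langle g_i,\Delta\rangle\ge0$, and (12) gives $\langle f_i,\Delta\rangle_{-i}\le0$. Hence $\|\Delta\|^2\le t\Delta[i]$. By (8), $\Delta[i]\le th_i$, so $g_i[i]\ge t(1-h_i)\ge1-h_i$.

We next replace the vectors $g_i$ by $f$. For $i\in I$, (11) and $f\in\omega+\mathcal K_i$ give $R\le\|g_i\|^2\le\|f\|^2\le R+1$. Since the sets $\mathcal K_i$ are nested, the projection inequality yields
$$\|g_i-f\|^2\le1,\qquad\|g_i-g_j\|^2\le\big|\|g_i\|^2-\|g_j\|^2\big|\qquad(i,j\in I).$$

Divide $[R,R+1]$ into $Q=\lceil\sqrt n\rceil$ equal intervals, and group the indices in $I$ according to $\|g_i\|^2$. Choose a representative $g_*$ from each nonempty group $B$. By (8), $|g_i[i]-g_*[i]|\le\sqrt{h_i/Q}$ for $i\in B$. Also $\sum_{i\in B}|g_*[i]-f[i]|\le\sqrt{|B|}$. The Cauchy–Schwarz inequality then gives
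$$\sum_{i\in I}|g_i[i]-f[i]|\le\sqrt{mn/Q}+\sqrt{mQ}\le3n^{1/4}\sqrt m.$$

Let $\chi$ be the indicator vector of all violators. Combining these estimates with (18),
$$\langle-w,\chi\rangle=\sum_{i\le m}(1-f[i])\le n+3n^{1/4}\sqrt m.$$

Finally, $\Psi(w)\le0$ means that the angle between $-w$ and $\omega$ is at most $\arccos\sqrt{L/M}$. The angle between $\omega$ and $\chi$ is $\arccos\sqrt{m/M}$. The triangle inequality for angles gives
$$\langle-w,\chi\rangle\ge\sqrt{Lm}\;\frac{\sqrt{Lm}-\sqrt{(M-L)(M-m)}}M=MF_{\epsilon'}(m/M).$$
This proves (16). When $n/N\to\gamma$, it follows that $\limsup p_{N,n}(\epsilon)\le p^*$.

**Lower bound.** By (17), $p^*\ge\min\{1,\epsilon+\gamma\}>\max\{\epsilon,\gamma\}$. Fix $p$ with $\max\{\epsilon,\gamma\}<p<p^*$, so that $F_\epsilon(p)<\gamma$. Put $m=\lfloor pM\rfloor$ and $d=2\lfloor(n-2)/2\rfloor$. For large $N$, we have $d<m$. The vectors
$$\boldsymbol\phi_j=\sqrt{2/m}\,\big(\cos(2\pi jl/m),\ \sin(2\pi jl/m)\big)_{l=1}^{d/2},\qquad j=1,\dots,m,$$
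satisfy $\sum_j\boldsymbol\phi_j=\mathbf 0$, $\sum_j\boldsymbol\phi_j\boldsymbol\phi_j^\intercal=\mathbf I$, and $\|\boldsymbol\phi_j\|^2=d/m\to h:=\gamma/p<1$.

Take $\mathbf a_j=(\boldsymbol\phi_j,1,-1)$ for $j\le m$ and $\mathbf a_j=(\mathbf 0,0,-1)$ otherwise. Minimize $b$ over decisions $(\mathbf z,1,b)$ with $\mathbf z\in\mathbb R^d$ and $b\in\mathbb R$, padding with a zero coordinate if necessary.

Leave out $i\le m$ and write $y=\boldsymbol\phi_i^\intercal\mathbf z$. The least feasible $b$ is
$$\frac{m-1-y}N+\kappa\sqrt{\frac{m+\|\mathbf z\|^2-(1+y)^2}N-\Big(\frac{m-1-y}N\Big)^2}.$$
For a given $y$, this is minimized only by $\mathbf z=(m/d)y\boldsymbol\phi_i$. Call the resulting convex function $b_N(y)$. With $\sigma=\sqrt{p(1-p)}$, we have $b_N(0)\to p+\kappa\sigma$ and, locally uniformly in $y$,
$$N\big(b_N(y)-b_N(0)\big)\to-y+\frac\kappa{2\sigma}\Big[\frac{1-h}h\,y^2-2(1-p)y\Big].$$
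The limit is a strictly convex quadratic. Hence $b_N$ has minimizers for large $N$, and all of them converge to
$$y^*=\frac h{1-h}\Big(1-p+\frac\sigma\kappa\Big).$$

The constraint value at the omitted point converges to
$$1+y^*-p-\kappa\sigma=\frac{1-p+\sigma/\kappa}{1-h}-\frac\sigma{\kappa\epsilon}.$$
This is positive exactly when $1-h<\epsilon+\kappa\epsilon(1-p)/\sigma$. After multiplying by $p$, the condition becomes $F_\epsilon(p)<\gamma$. Thus all $m$ indices are violators for large $N$. Letting $p\uparrow p^*$ completes the proof. ∎

## Appendix E. Proof of Proposition 10

For a square-integrable variable $Y$, a scalar $t>0$, and a level $\epsilon$, the expansion used in (9) shows that
$$\mathbb E(1+tY)^2\le\epsilon\quad\Longrightarrow\quad\mathbb EY+\sqrt{\tfrac{1-\epsilon}\epsilon}\sqrt{\operatorname{Var}Y}\le0. \tag{19}$$

**(a)** Let $Y=\mathbf a^\intercal\mathbf x^*$ have mean $\mu$ and variance $\sigma^2$. If $\mu=0$, then (2) forces $Y=0$ almost surely, and the claim holds.

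Otherwise put $t=-\mu/(\mu^2+\sigma^2)>0$ and $q=\sigma^2/(\mu^2+\sigma^2)\le\alpha'$. Then $1+tY=q+t(Y-\mu)$ has second moment $q$. By Minkowski's inequality,
$$\big(\mathbb E(1+tY)^4\big)^{1/4}\le q+K^{1/4}\sqrt{q(1-q)}\le K^{1/4}\sqrt{2q}.$$
Chebyshev's inequality shows that the sample average of $(1+tY)^2$ exceeds $\epsilon$ with probability at most $4K\alpha'^2/(N(\epsilon-\alpha')^2)$. Outside this event, apply (19) to the empirical distribution.

**(b)** Let $d=2\lfloor(n-1)/2\rfloor$, $\mathcal X=\{1\}\times[0,1]^d$, and $c(\mathbf x)=-\sum_{j=1}^dx_j$. The coordinates are numbered $0,\dots,d$ and padded if necessary. Put $q=\alpha-\gamma/8$, and choose $\eta>0$ with $q(1+\eta)^2\le\alpha'$.

For $S\subset\{1,\dots,d\}$ of size $d/2$ and large $N$, define a distribution by
$$\mathbf a=\begin{cases}\eta\,\mathbf e_0&\text{with probability }q,\\ -\mathbf e_0+d\,\mathbf e_j&\text{with probability }1/N\text{ for each }j\in S,\\ -\mathbf e_0&\text{otherwise.}\end{cases}$$
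For the decision $(1,\mathbf 1_{S^c})$, the constraint value is $\eta$ with probability $q$ and $-1$ otherwise. Its kurtosis is at most $1/q\le2/\alpha$. By (19) with $t=1$, this decision is an $(\alpha',2/\alpha)$-benchmark of cost $-d/2$.

Any decision costing at most $-d/2$ has at least $d/2-1$ indices in $T=\{j\ge1:x_j>1/d\}$. Its violation probability is $q+|T\cap S|/N$.

Choose $S$ uniformly at random, and let $S_1$ be the set of its elements observed in the sample. Given the sample, $S$ is uniform among the sets of size $d/2$ that contain $S_1$. Every index therefore belongs to $S$ with conditional probability at least
$$\pi_N=\frac{d/2-|S_1|}{d-|S_1|}.$$
The indicators that individual elements of $S$ are observed are negatively correlated, with means tending to $1-e^{-1}$. Thus $|S_1|/(d/2)\to1-e^{-1}$ and $\pi_N\to1/(e+1)$ in probability.

Suppose a method returns a decision of cost at most $-d/2$ with probability tending to one. Averaged over $S$, its violation probability is then at least
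$$q+\frac\gamma{2(e+1)}-o(1).$$
Since $2(e+1)<8$, this exceeds $\alpha$ for large $N$. The method is therefore unsafe for some $S$. ∎

## References

[1] J. Comden, A. S. Zamzam, and A. Bernstein. Data-driven moment-based distributionally robust chance-constrained optimization. arXiv:2109.08742, 2021.

[2] L. El Ghaoui, M. Oks, and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research* 51, 2003.

[3] G. C. Calafiore and L. El Ghaoui. On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications* 130, 2006.

[4] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* 58, 2010.

[5] R. Madani, A. Lisser, and Z. Toffano. Distributionally robust complex chance-constrained optimization. arXiv:2605.23757, 2026.

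[6] J. G. Saw, M. C. K. Yang, and T. C. Mo. Chebyshev inequality with estimated mean and variance. *The American Statistician* 38, 1984.

[7] B. Stellato, B. P. G. Van Parys, and P. J. Goulart. Multivariate Chebyshev inequality with estimated mean and variance. *The American Statistician* 71, 2017.

[8] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics* 47, 1993.

[9] A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

[10] G. C. Calafiore and M. C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming* 102, 2005.

[11] S. Garatti and M. C. Campi. Risk and complexity in scenario optimization. *Mathematical Programming* 191, 2022.

[12] G. C. Calafiore. Conformal prediction and scenario optimization bridge: Discarded constraints and modular risk allocation. arXiv:2603.19396, 2026.

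[13] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 2002.

[14] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

[15] T. Koren and K. Y. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.

[16] T. Joachims. Estimating the generalization performance of an SVM efficiently. *ICML*, 2000.

[17] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
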